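# A Short Proof of Non-Convex Tensor Recovery from Tube-Wise Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Wu and Sun states that gradient descent (GD) with spectral initialization recovers an incoherent low-tubal-rank tensor from tube-wise Gaussian measurements, at a linear rate in both the spectral and the row-wise norm. We give a short, self-contained proof that uses no leave-one-out sequences and no covering arguments. We expand the trajectory in powers of the sampling fluctuation and introduce a norm on such expansions in which GD is a contraction. One count of Gaussian pairings then converts this norm into high-probability bounds for all iterations. The initialization is a fixed point of the same kind of contraction. The argument also lowers the factor $(\mu r)^5\kappa^9$ in the sample complexity to $(\mu r)^4\kappa^5$ and allows a larger step size.

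## 1 Introduction

Tensor compressed sensing (TCS) asks for a structured tensor to be reconstructed from few linear measurements. When the data are distributed or arrive in pieces, each measurement can see only a small part of the tensor. Wu and Sun [1] introduced a model in which it sees a single tube.

**Definition 1** (Tube-wise TCS [1]). *Given matrices $Z_{ij}\in\mathbb R^{m\times n_3}$, the observation of $\mathcal X^\star\in\mathbb R^{n\times n\times n_3}$ is $\mathcal Y=\mathcal Z(\mathcal X^\star)$, where $\mathcal Y(i,j,:)=Z_{ij}\mathcal X^\star(i,j,:)$.*

Their main result [1, Theorem 2] says that $m\gtrsim\mathrm{poly}(\mu r,\kappa)\,n_3\log^2(n\vee n_3)/n$ measurements per tube suffice for GD. The difficulty is that every iterate depends on every measurement, while the error must be controlled in each row and at each frequency. We handle this dependence directly, with the following gains.

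- **Technical analysis.** All dependence between iterates and measurements is absorbed by one moment bound, Proposition 1. Beyond linear algebra, we use only Wick's formula, the Markov and Minkowski inequalities, and the contraction principle. No result of [1] is used.
- **Sample and computational complexity.** Theorem 1 implies [1, Theorem 2] in full, under weaker requirements on $m$ and on the step size.

Table 1: Comparison of the two proofs.

| | Wu and Sun [1] | This paper |
|---|---|---|
| Leave-one-out sequences | $2n$ | none |
| Induction on the iteration | four coupled bounds | two plain contractions |
| Initialization | separate perturbation analysis | a fixed point |
| Technical lemmas | 12 | 3 |
| Factor in the sample complexity | $(\mu r)^5\kappa^9$ | $(\mu r)^4\kappa^5$ |

**Related works.** The earlier work falls into three groups.

- **Leave-one-out analysis.** To our knowledge, [1] contains the only previous proof of the theorem. It adapts the matrix completion arguments of [3, 4], and leave-one-out sequences remain in use in recent work on matrices [5, 6]. Lemma 2 of [1] is proved for a fixed tensor but is applied in its Eq. (41) to iterates that depend on the measurements. Our argument needs no such step.
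- **Expansions in the noise.** Expanding in a random matrix and counting moments is an established method in matrix completion [7] and eigenvector perturbation [8]. Hariri [9] uses a finite expansion in powers of the sampling mask to analyze a different non-convex completion algorithm. For nonlinear iterations, the closest works are the tree and diagram expansions of [10, 11], which mainly treat a bounded number of steps. We borrow this viewpoint and replace the enumeration of diagrams by a submultiplicative norm, in the spirit of Cauchy's method of majorants.
- **Rotational ambiguity.** We remove the rotational degeneracy by a device modeled on DeTurck's trick [12]. The skew matrix $\Omega$ used below is the one penalized by the "benign regularizer" of Cui and Xu [6]. The alignment estimate in Appendix A.5 is a standard polar-factor bound [13], which we reprove.

## 2 Preliminaries

**Notations.** Put $d=n_3$ and $N=n\vee d$. We assume $N\ge2$, since the probability bound is empty otherwise. For a matrix, $\|\cdot\|$ is the operator norm and a superscript $*$ is the conjugate transpose. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants. The adjoint of $\mathcal Z$ is $\mathcal Z^c$.

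**Basics of t-SVD algebra** [2]. Applying the unnormalized DFT to all tubes turns a tensor into a *family* of complex matrices $Y=(Y_k)_{k\in\mathbb Z_d}$. Real tensors are those with $Y_{-k}=\overline{Y_k}$. The t-product $*$, the transpose $\top$ and the t-SVD become the slice-wise product, conjugate transpose and SVD. Orthogonal tensors have unitary slices. As usual, conjugate slices are given conjugate SVDs.

Operations on families are slice-wise, and $Y_k(i)$ is row $i$ of $Y_k$. The tensor spectral norm is $\|Y\|=\max_k\|Y_k\|$, so the $i$-th horizontal slice has norm $\max_k\|Y_k(i)\|$. We put $\langle Y,Y'\rangle=\sum_k\operatorname{Re}\operatorname{tr}Y_k^*Y'_k$ and write $\|\cdot\|_F$ for the associated norm. Families of $2n\times r$ matrices form a real Hilbert space $\mathbb V$ of dimension $4nrd\le4N^3$.

**Wick's formula** [14, Theorem 3.12]. For centered jointly Gaussian variables $x_1,y_1,\dots,x_q,y_q$, possibly complex,

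$$\mathbb E\prod_{v=1}^q\big(x_vy_v-\mathbb E[x_vy_v]\big)=\sum_\pi\prod_{\{x,y\}\in\pi}\mathbb E[xy],\tag{1}$$

where $\pi$ runs over the perfect matchings of the $2q$ variables that contain no pair $\{x_v,y_v\}$.

## 3 Local TCS via Burer–Monteiro factorization

The algorithm of [1] takes the top-$r$ t-SVD $\mathcal U^0*\mathcal S^0*\mathcal V^{0\top}$ of $\mathcal Z^c(\mathcal Y)/m$ and sets $\mathcal A^0=\mathcal U^0*(\mathcal S^0)^{1/2}$, $\mathcal B^0=\mathcal V^0*(\mathcal S^0)^{1/2}$. With $\mathcal D^t=\mathcal Z^c(\mathcal Z(\mathcal A^t*\mathcal B^{t\top})-\mathcal Y)$ and $\mathcal C^t=\mathcal A^{t\top}*\mathcal A^t-\mathcal B^{t\top}*\mathcal B^t$, it iterates

$$\mathcal A^{t+1}=\mathcal A^t-\eta\,\mathcal D^t*\mathcal B^t-\tfrac{m\eta}2\mathcal A^t*\mathcal C^t,\qquad\mathcal B^{t+1}=\mathcal B^t-\eta\,\mathcal D^{t\top}*\mathcal A^t+\tfrac{m\eta}2\mathcal B^t*\mathcal C^t.\tag{2}$$

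**Assumption 1.** *Every Fourier slice $X_k$ of $\mathcal X^\star$ has rank $r$.*

Write $X_k=U_k\Sigma_kV_k^*$ for the compact SVD. Let $\sigma_{\max}$ and $\sigma_{\min}$ be the extreme diagonal entries over all $\Sigma_k$, and let $\kappa=\sigma_{\max}/\sigma_{\min}$. The true factors $\mathcal A^\star,\mathcal B^\star$ have slices $U_k\Sigma_k^{1/2}$ and $V_k\Sigma_k^{1/2}$.

**Assumption 2** (Incoherence). *Every row of every $U_k$ and $V_k$ has norm at most $\sqrt{\mu r/n}$.*

**Remark 1.** The assumption is printed in [1] with the smaller bound $\sqrt{\mu r/(nn_3)}$, which forces $\mu\ge n_3$ because $U_k$ has orthonormal columns. The calculations there, such as Eq. (170), use $\sqrt{\mu r/n}$. We assume only this weaker condition, so both readings are covered.

Define the aligned error

$$\mathcal F^t=\begin{bmatrix}\mathcal A^t\\\mathcal B^t\end{bmatrix}*\mathcal R^t-\begin{bmatrix}\mathcal A^\star\\\mathcal B^\star\end{bmatrix},$$

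where the orthogonal tensor $\mathcal R^t$ minimizes the Frobenius norm of the right side.

**Theorem 1.** *There is a universal constant $C$ with the following property. Let Assumptions 1 and 2 hold, let the entries of the $Z_{ij}$ be i.i.d. $\mathcal N(0,1)$, and suppose that*

$$\xi:=C\sqrt{\frac{(\mu r)^4\kappa^5n_3\log^2N}{mn}}\le1,\qquad0<\eta\le\frac1{2m\sigma_{\max}}.\tag{3}$$

*Put $\rho=1-m\eta\sigma_{\min}/4$. With probability at least $1-N^{-10}$, for all $t\ge0$,*

$$\|\mathcal F^t\|\le\rho^t\xi\sqrt{\sigma_{\max}},\qquad\max_{i\le2n}\|\mathcal F^t_{i::}\|\le\rho^t\xi\sqrt{\mu r\sigma_{\max}/n}.\tag{4}$$

Since $\mu r\ge1$ and $\kappa\ge1$, the original theorem follows at once.

**Corollary 1** ([1, Theorem 2]). *In the same model, let $m\ge(5000C)^2(\mu r)^5\kappa^9n_3n^{-1}\log^2N\vee1$ and $0<\eta\le\sigma_{\min}/(100m\sigma_{\max}^2)$. With probability at least $1-N^{-10}$, for all $t\ge0$,*

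$$\|\mathcal F^t\|\le(1-0.1m\eta\sigma_{\min})^t\,98C\sqrt{\frac{(\mu r)^4\kappa^5n_3\sigma_{\max}\log^2N}{mn}},$$

$$\max_{i\le2n}\|\mathcal F^t_{i::}\|\le(1-0.1m\eta\sigma_{\min})^t\,2964C\sqrt{\frac{(\mu r)^5\kappa^9n_3\sigma_{\max}\log^2N}{mn^2}}.$$

*Computational complexity.* The Euclidean norm of a tube is at most the largest modulus of its Fourier coefficients. By (4), every tube of $\mathcal A^t*\mathcal B^{t\top}-\mathcal X^\star$ therefore has norm at most $3\rho^t\mu r\sigma_{\max}/n$. The largest step in (3) gives $\rho=1-1/(8\kappa)$, so the iteration count is linear in $\kappa$.

## 4 Theoretical analysis

This section sets up the argument and states its four steps. The proofs are in the appendices.

By rescaling the tensor, the factors and $\eta$, we may assume $\sigma_{\max}=1$. Then $\gamma:=m\eta\le1/2$ and $\rho=1-\gamma/(4\kappa)$. Let $P_k=\operatorname{diag}(U_k,V_k)$, let $u$ be the largest row norm of any $P_k$, and put $\nu=nu^2$. Thus $1\le\nu\le\min(\mu r,n)$. Set

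$$\epsilon=\sqrt{\frac d{mn}},\quad L=\lceil22\log_2N\rceil,\quad\theta=2^{10}L\epsilon,\quad\tau=5\nu^2\theta,\quad a=C_0\kappa^{3/2}\tau,$$

where the universal constant $C_0\ge4$ is fixed in Appendix A.3. Then $\kappa a\lesssim\xi/C$. Choosing $C$ large, **we may assume that $\kappa a$ is smaller than any given universal constant.** In particular, $\epsilon\le1$.

**The fluctuation.** For $i\le n<j$, let $g^{ijs}\in\mathbb C^d$ be $d^{-1/2}$ times the DFT of row $s$ of $Z_{i,j-n}$, and put $g^{jis}=\overline{g^{ijs}}$. Each such vector satisfies $\overline{g_k}=g_{-k}$ and $\mathbb E[g_kg_l]=\mathbf 1_{k+l=0}$. For row–frequency pairs $\alpha=(i,k)$ and $\beta=(j,l)$, define

$$w_{\alpha\beta}=\frac2m\sum_{s=1}^m\Big(g^{ijs}_k\,\overline{g^{ijs}_l}-\mathbf 1_{k=l}\Big)$$

if exactly one of $i,j$ exceeds $n$, and $w_{\alpha\beta}=0$ otherwise. For a family $M$ of $2n\times2n$ matrices, put

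$$\mathcal E(M)_k(i,j)=\sum_lw_{(i,k),(j,l)}\,M_l(i,j).$$

The map $\mathcal E$ is self-adjoint and sends Hermitian families to Hermitian families.

Let $G^t$, $G_\star$ and $G_-$ be the families of $2^{-1/2}[\mathcal A^t;\mathcal B^t]$, $2^{-1/2}[\mathcal A^\star;\mathcal B^\star]$ and $2^{-1/2}[\mathcal A^\star;-\mathcal B^\star]$. With $M_\star=G_\star G_\star^*$ and $M_-=G_-G_-^*$, we have $G_\star^*G_\star=\Sigma$, $G_-^*G_\star=0$ and

$$\hat X:=\begin{bmatrix}0&X\\X^*&0\end{bmatrix}=M_\star-M_-,\qquad|\hat X|:=M_\star+M_-=P\operatorname{diag}(\Sigma,\Sigma)P^*.$$

If a row $\zeta^\top$ of some $Z_{ij}$ has normalized DFT $g$, then $\zeta\zeta^\top$ acts on Fourier coefficients as $gg^*$. Hence (2) reads

$$G^{t+1}=\Gamma_1(G^t),\qquad\Gamma_\chi(G):=G-\gamma\big(GG^*-\hat X+\mathcal E(\chi GG^*-M_\star)\big)G.\tag{5}$$

The Hermitian dilation of $\mathcal Z^c(\mathcal Y)/m$ is $\hat X+\mathcal E(M_\star)$, so the initialization $G^0$ is a fixed point of $\Gamma_0$. The two stages differ only in the switch $\chi\in\{0,1\}$.

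**Removing the rotations.** We have $\Gamma_\chi(GO)=\Gamma_\chi(G)O$ for every unitary family $O$, so we may rotate after each step. For $G=G_\star+D$, define

$$\Phi_\chi(D)=\Gamma_\chi(G)\,e^{\gamma\Omega}-G_\star,\qquad\Omega=D^*G_\star-G_\star^*D.$$

Here $e^{\gamma\Omega}$ is unitary. Lemma 1 shows that

$$\Phi_\chi(D)=TD+\gamma\Psi_\chi(D),\qquad TD=\gamma(I-|\hat X|)D+D\big((1-\gamma)I-\gamma\Sigma\big),\tag{6}$$

where every term of $\Psi_\chi$ contains $\mathcal E$ or is at least quadratic in $D$. The linear part is now a strict contraction: the triangle inequality gives $\|TD\|_F\le(1-\gamma/\kappa)\|D\|_F$.

**A norm on polynomials.** We measure an iterate through its coefficients as a polynomial in $w$.

**Definition 2.** *A random matrix $x$ has degree $q$ if*

$$x=\sum c(\alpha_1,\beta_1,\dots,\alpha_q,\beta_q)\,w_{\alpha_1\beta_1}\cdots w_{\alpha_q\beta_q}$$

*with deterministic matrices $c(\cdot)$. Taking the infimum over all such representations with this $q$, set*

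$$[x]=(n\theta)^q\inf\ \sum_{\alpha_1}\max_{\beta_1}\cdots\sum_{\alpha_q}\max_{\beta_q}\|c(\alpha_1,\beta_1,\dots,\alpha_q,\beta_q)\|.$$

This is a quotient of a finite-dimensional norm, hence a norm. It equals $\|x\|$ in degree $0$, and it satisfies

$$[xy]\le[x][y],\qquad[x^*]=[x],\qquad\Big[\sum_\beta w_{\alpha\beta}x_\beta\Big]\le n\theta\max_\beta[x_\beta].\tag{7}$$

For the first relation, concatenate the index lists. For the second, note that conjugating $w_{\alpha\beta}$ just negates both frequencies. For the third, put $(\alpha,\beta)$ at the front of the list. The third relation takes the place of leave-one-out analysis, because it holds however the $x_\beta$ depend on the measurements.

**Proposition 1.** *If $x$ has degree $q\ge1$, then $\|\mathbb Ex\|\le(2q\epsilon/\theta)^q[x]$.*

For a random $Y\in\mathbb V$ whose slices have degree $q$, define

$$[\![Y]\!]=\max_k\,\inf\Big\{[K]+3nu\max_i[Y'(i)]\ :\ Y_k=P_kK+(I-P_kP_k^*)Y'\Big\},$$

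where $K$ and $Y'$ have degree $q$. For a formal series $Y(z)=\sum_qz^qY^{(q)}$ with $Y^{(q)}$ of degree $q$, put $[\![Y]\!]=\sum_q[\![Y^{(q)}]\!]$. The series of finite norm form a Banach space. On series, $z$ is treated as real and $\mathcal E$ always stands for $z\mathcal E$.

Call a complete norm $|\cdot|$ on a space of series *$\lambda$-admissible* if $|G_\star|,|G_-|\le1$ and

$$|Y_1Y_2^*Y_3|\le|Y_1||Y_2||Y_3|,\qquad|\mathcal E(Y_1Y_2^*)Y_3|\le\lambda|Y_1||Y_2||Y_3|.$$

Lemma 2 shows that $[\![\cdot]\!]$ is $\tau$-admissible and that $T$ contracts it. This gives linear convergence at the level of series.

**Theorem 2.** *Let $\delta=2\kappa\tau$. There are series $D_t(z)$ without constant term such that $\Phi_0(D_0)=D_0$, $D_{t+1}=\Phi_1(D_t)$, and*

$$[\![D_t]\!]\le\delta\rho^{2t},\qquad[\![D_{t+1}-D_t]\!]\le4\gamma\delta\rho^{2t}.\tag{8}$$

Next we truncate. Put $\tilde D_t(z)=\sum_{q=1}^Lz^qD_t^{(q)}$ and $\tilde D_t=\tilde D_t(1)$. The two norms in (4) are combined in

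$$\|Y\|_\diamond=\max\Big\{\|Y\|,\ u^{-1}\max_{i,k}\|Y_k(i)\|\Big\}.$$

**Theorem 3.** *With probability at least $1-N^{-10}$, the following hold for all $t\ge0$, $1\le q\le L$, $G\in\{G_\star,\,G_\star+\tilde D_t\}$, $H\in\mathbb V$ and all families $M$:*

$$\|D_t^{(q)}\|_\diamond\le4^{-q}a\rho^t,\tag{9}$$

$$\|\mathcal E(GG^*)\|\lesssim\tau,\qquad\|\mathcal E(HG^*+GH^*)G\|_F\lesssim\tau\|H\|_F,\tag{10}$$

$$\|\mathcal E(M)\|_F\le N^8\tau\|M\|_F.\tag{11}$$

The truncation error is polynomially small in $N$. We can therefore compare with the true iterates in Frobenius norm, without tracking rows or frequencies.

**Theorem 4.** *Let $b=N^{-10}a$. On the event of Theorem 3, there are unitary families $O_t$ such that $\|G^tO_t-G_\star-\tilde D_t\|_F\le b\rho^t$ for all $t\ge0$.*

Theorem 1 follows from (9) and Theorem 4 once $O_t$ is replaced by the optimal alignment (Appendix A.5).

## 5 Conclusion and future work

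The recovery guarantee for tube-wise sensing follows from a contraction on power series and one count of Gaussian pairings. Gaussianity is used only in that count and in a second-moment bound, so other sensing distributions are a natural next case. We do not know the optimal powers of $\mu r$ and $\kappa$.

# Appendices

## A Proof for GD Stage

Sections A.1–A.4 prove the four steps, and Section A.5 deduces Theorem 1. The three lemmas are in Section A.6. Of the four steps, they rely only on Proposition 1.

### A.1 Proof of Proposition 1

Fix a representation of $x$. Expand each $w_{\alpha_v\beta_v}$, where $\alpha_v=(i_v,k_v)$ and $\beta_v=(j_v,l_v)$, as a sum over $s_v\le m$, and apply (1). There are at most $(2q-1)!!\le q^q$ matchings. Every covariance is $0$ or $1$. It is $1$ only if the two variables have the same $\{i,j\}$ and $s$, and then the frequency of one determines that of the other.

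Fix a matching. Say that factor $v$ has type $0$, $1$ or $2$ according to how many of its two variables are matched to earlier factors. Let $q_0,q_1,q_2$ count the types. There are $q$ factors and $q$ pairs, so $q_0+q_1+q_2=q=q_1+2q_2$. Hence $q=2q_0+q_1$.

Given $\alpha_v$ and all earlier indices, the number of choices of $(j_v,s_v,l_v)$ that can contribute is at most

- $nmd$ for type $0$;
- $d$ for type $1$, because $j_v$ and $s_v$ are determined;
- $1$ for type $2$, because $l_v$ is determined too.

Sum over the indices from $v=q$ down to $v=1$. At each step, bound the sum over $(\beta_v,s_v)$ by the number of choices times the maximum over $\beta_v$. The matching contributes at most

$$(2/m)^q(nmd)^{q_0}d^{q_1}\sum_{\alpha_1}\max_{\beta_1}\cdots\sum_{\alpha_q}\max_{\beta_q}\|c\|.$$

The prefactor equals $(2n)^q\epsilon^{2q_0+2q_1}\le(2n\epsilon)^q$. Sum over the matchings and take the infimum over representations. ∎

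### A.2 Proof of Theorem 2

Consider the series without constant term that satisfy $[\![D]\!]\le\delta$. By Lemmas 1(a) and 2, both maps $\Phi_\chi$ are Lipschitz on this ball with constant

$$1-\gamma/\kappa+O(\gamma(\delta+\tau))\le1-\gamma/(2\kappa)\le\rho^2.$$

Also $\Phi_1(0)=0$ and $[\![\Phi_0(0)]\!]\le\gamma\tau=\gamma\delta/(2\kappa)$, so both maps preserve the ball. Let $D_0$ be the fixed point of $\Phi_0$, and iterate $\Phi_1$. This gives the first bound in (8). The second follows from

$$D_{t+1}-D_t=\gamma\big(\Psi_1(D_t)-D_t\Sigma-M_\star D_t-M_-D_t\big),$$

since each of the four terms has norm at most $[\![D_t]\!]$. ∎

### A.3 Proof of Theorem 3

*Proof of (9).* Fix $q\le L$ and put $Y_t=\rho^{-t}D_t^{(q)}$. By (8), $[\![Y_t]\!]\le\delta\rho^t$ and $[\![Y_{t+1}-Y_t]\!]\lesssim\gamma\delta\rho^t$. Let $\Pi$ be $I_{2n}$ or one of the $2n$ matrices $u^{-2}e_ie_i^\top$, and consider

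$$S_tH=H\,(Y_t^*\Pi Y_t).$$

These operators are self-adjoint of degree $2q$, and $\max_\Pi\|S_t\|=\|Y_t\|_\diamond^2$. By Lemma 2, their variation in the sense of Lemma 3 is

$$\Lambda\lesssim\delta^2+\sum_t\gamma\delta^2\rho^{2t}\lesssim\kappa\delta^2=4\kappa^3\tau^2.$$

Lemma 3 now gives (9) for a sufficiently large universal $C_0$.

*Proof of (10).* For real $z$ and $G=G_\star+\tilde D_t(z)$, consider the operators

$$H\mapsto z\,\mathcal E(GG^*)H,\qquad H\mapsto z\,\mathcal E(HG^*+GH^*)G,$$

where the factor $z$ is now written explicitly. The first is self-adjoint because $\mathcal E(GG^*)$ is Hermitian. The second is self-adjoint because

$$\langle H',\mathcal E(HG^*+GH^*)G\rangle=\tfrac12\langle H'G^*+GH'^*,\,\mathcal E(HG^*+GH^*)\rangle.$$

Their coefficients of $z^q$, for $1\le q\le2L+1$, are therefore self-adjoint operators of degree $q$. By admissibility and (8), each coefficient has variation

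$$\Lambda\lesssim\tau\Big(1+\sum_t[\![D_{t+1}-D_t]\!]\Big)\lesssim\tau(1+\kappa\delta)\lesssim\tau.$$

Apply Lemma 3 and sum over $q$ to obtain (10) for $G=G_\star+\tilde D_t$. By (9), letting $t\to\infty$ gives it for $G_\star$.

*Proof of (11).* Formula (1) gives $\mathbb E|w_{\alpha\beta}|^2\le8/m$. Hence

$$\mathbb E\sum_{\alpha,\beta}|w_{\alpha\beta}|^2\le16n^2d^2/m=16n^3d\epsilon^2\le N^4\tau^2.$$

By Markov and Cauchy–Schwarz, (11) fails with probability at most $N^{-12}$.

Lemma 3 was used $(2n+1)L+2(2L+1)\le9NL$ times. The total failure probability is at most $9NL\,8^{-L}+N^{-12}\le N^{-10}$. ∎

### A.4 Proof of Theorem 4

Fix an outcome in the event of Theorem 3. The rest of the argument is deterministic.

*The truncation is almost a trajectory.* On series with coefficients in $\mathbb V$, use the norm $|Y|=\sum_q2^q\|Y^{(q)}\|$. A family whose slices have rank at most $r$ satisfies $\|\cdot\|_F\le N\|\cdot\|$. So (11) shows that $|\cdot|$ is $2N^9\tau$-admissible. By (9), $|\tilde D_t(z)|\le a\rho^t$. Since $\kappa a$ is small and $\tau\le a/(4\kappa)$, Lemma 1(a) gives

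$$|\Psi_1(\tilde D_t(z))|\le O(a+N^9\tau)\,a\rho^t\le N^9a\rho^t/\kappa,$$

$$|\Psi_0(\tilde D_0(z))|\le2N^9\tau+O(a+N^9\tau)\,a\le N^9a/\kappa.$$

For a series $D$ without constant term, the coefficients of $\Phi_\chi(D)$ up to order $L$ are polynomials in those of $D$ up to order $L$. Thus $\Phi_1(\tilde D_t(z))-\tilde D_{t+1}(z)$ is exactly the part of $\gamma\Psi_1(\tilde D_t(z))$ of order above $L$. At $z=1$ its Frobenius norm is at most $\gamma N2^{-L}\cdot N^9a\rho^t/\kappa$. The same reasoning applies to $\Phi_0$. As $2^L\ge4N^{20}$,

$$\|\Phi_1(\tilde D_t)-\tilde D_{t+1}\|_F\le(1-\rho)b\rho^t,\qquad\|\Phi_0(\tilde D_0)-\tilde D_0\|_F\le(1-\rho)b.\tag{12}$$

*The maps contract near the truncation.* Let $\mathbb B_t=\{D\in\mathbb V:\|D-\tilde D_t\|_F\le b\}$. For $D\in\mathbb B_t$ we have $\|D\|\le2a$. The bounds (10) persist for $G=G_\star+D$, because by (11) the two operators change by $O(N^8\tau b)=O(\tau)$.

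Differentiating (16) in the direction $H$ gives

$$\Psi_\chi'(D)[H]=Q'(D)[H]-\chi\,\mathcal E(HG^*+GH^*)Ge^{\gamma\Omega}-\mathcal E(\chi GG^*-M_\star)\,(Ge^{\gamma\Omega})'[H].$$

By Lemma 1(b) and (10), this has Frobenius norm $O(a+\tau)\|H\|_F$. Consequently,

$$\Phi_\chi\text{ is Lipschitz on }\mathbb B_t\text{ in }\|\cdot\|_F\text{ with constant }1-\gamma/(2\kappa)=2\rho-1.\tag{13}$$

*Induction.* Appendix B uses (12) and (13) to find a unitary $O_0$ with $\Delta_0:=G^0O_0-G_\star\in\mathbb B_0$. Put $\Delta_{t+1}=\Phi_1(\Delta_t)$. By the equivariance of $\Gamma_1$, we have $G_\star+\Delta_t=G^tO_t$ with $O_t$ unitary. If $\|\Delta_t-\tilde D_t\|_F\le b\rho^t$, then (12) and (13) give

$$\|\Delta_{t+1}-\tilde D_{t+1}\|_F\le(2\rho-1)b\rho^t+(1-\rho)b\rho^t=b\rho^{t+1}.\qquad∎$$

### A.5 Proof of Theorem 1

By (9), Theorem 4 and $u^{-1}\le\sqrt n$, we have $G^tO_t=G_\star+\Delta$ with $\|\Delta\|_\diamond\le2a\rho^t$. Put $E=\Delta^*G_\star$, so that $\|E\|\le\|\Delta\|<1/\kappa$.

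In each slice, the optimally aligned iterate is $(G_\star+\Delta)R$, where $\Sigma+E=RS$ is the polar decomposition. Since $\Sigma+E$ is invertible, the optimal alignment of $G^t$ is unique in each slice. These alignments are therefore conjugate-symmetric and form the real tensor $\mathcal R^t$.

In each slice we have the identity

$$(R-I)S+\Sigma(R-I)=E-E^*R.$$

Pair it with top left and right unit singular vectors $x,y$ of $R-I$. This gives $\|R-I\|\,(y^*Sy+x^*\Sigma x)\le2\|E\|$, so $\|R-I\|\le2\kappa\|\Delta\|$. As $\|G_\star\|_\diamond\le1$,

$$\|(G_\star+\Delta)R-G_\star\|_\diamond\le\|\Delta\|_\diamond+\|R-I\|\le6\kappa a\rho^t.$$

The family of $\mathcal F^t$ is $\sqrt2\,\big((G_\star+\Delta)R-G_\star\big)$. For large $C$ we have $6\sqrt2\,\kappa a\le\xi$. Together with $u\le\sqrt{\mu r/n}$, this proves (4). ∎

### A.6 Technical Lemmas

The first lemma describes one rotated gradient step. It starts from two identities for $G=G_\star+D$. Direct expansion, using $G_\star D^*G_\star=M_\star D+G_\star\Omega$, gives

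$$G-\gamma(GG^*-\hat X)G=G_\star+TD-\gamma G_\star\Omega-\gamma Q_0,\tag{14}$$

where $Q_0=G_\star D^*D+DG_\star^*D+DD^*G_\star+DD^*D$. Multiplying (14) by $e^{\gamma\Omega}$ and subtracting $G_\star$ yields $TD+\gamma Q(D)$, where

$$Q(D)=G_\star\frac{e^{\gamma\Omega}-I-\gamma\Omega}\gamma+(TD-\gamma G_\star\Omega)\frac{e^{\gamma\Omega}-I}\gamma-Q_0e^{\gamma\Omega}.\tag{15}$$

**Lemma 1.** *Equation (6) holds with*

$$\Psi_\chi(D)=Q(D)-\mathcal E(\chi GG^*-M_\star)\,Ge^{\gamma\Omega}.\tag{16}$$

*Moreover, for $0<h\le1$:*

*(a) In any $\lambda$-admissible norm, $\Psi_1(0)=0$, $|\Psi_0(0)|\le\lambda$, and $\Psi_\chi$ is $O(h+\lambda)$-Lipschitz on $\{|D|\le h\}$.*

*(b) At any $D\in\mathbb V$ with $\|D\|\le h$, the derivatives of $Q(D)$ and $Ge^{\gamma\Omega}$ have operator norms $O(h)$ and $O(1)$ on $(\mathbb V,\|\cdot\|_F)$.*

*Proof.* Formula (16) follows from (5), (14) and (15). It gives $\Psi_1(0)=0$ and $\Psi_0(0)=\mathcal E(M_\star)G_\star$.

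Call an alternating product $Y_1Y_2^*Y_3\cdots Y_\ell$, with $\ell$ odd and letters in $\{G_\star,G_-,D\}$, a *word*. Expand the exponentials. Then $Ge^{\gamma\Omega}$ is a linear combination of words, and $Q$ is a linear combination of words that contain $D$ at least twice. The last term of (16) is a linear combination of words in which $\mathcal E$ is applied to $Y_1Y_2^*$.

No negative power of $\gamma$ survives, and $\Omega^j/j!$ consists of $2^j$ products of length $2j$ with coefficients $\pm1/j!$. So in all three expansions, the sum of $|\text{coefficient}|\cdot\ell$ is $O(1)$.

To compare two values of $D$, change one letter at a time. Every other letter has norm at most $1$, and in a word of $Q$ one of them has norm at most $h$. Admissibility gives (a). For (b), measure the differentiated letter in $\|\cdot\|_F$ and the others in $\|\cdot\|$. ∎

The second lemma collects the properties of $[\![\cdot]\!]$.

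**Lemma 2.** *Let $Y,W\in\mathbb V$ and a family $J$ of $r\times r$ matrices each have a fixed degree. Then*

$$u^{-1}\max_{i,k}[Y_k(i)]\le[\![Y]\!]\le5nu\max_{i,k}[Y_k(i)],\tag{17}$$

$$[Y_k^*W_k]\le[\![Y]\!][\![W]\!],\qquad[\![YJ]\!]\le[\![Y]\!]\max_k[J_k].\tag{18}$$

*On series, $[\![\cdot]\!]$ is $\tau$-admissible and $[\![TY]\!]\le(1-\gamma/\kappa)[\![Y]\!]$.*

*Proof.* Work in one slice. Take a decomposition $Y=PK+(I-PP^*)Y'$ and put $y=\max_i[Y'(i)]$. Summing over rows gives $[P^*Y']\le2nuy$. Hence

$$[Y(i)]\le u[K]+(1+2\nu)y\le u\,([K]+3nuy),$$

which is the lower bound in (17). For the upper bound, choose $K=P^*Y$ and $Y'=Y$.

Let $K'$, $W'$, $y'$ be the corresponding data for $W$. Then $Y^*W=K^*K'+Y'^*(I-PP^*)W'$. The last term has norm at most $(2n+4n^2u^2)yy'\le(3nu)^2yy'$. This proves the first part of (18). For the second, multiply $K$ and $Y'$ by $J$.

The triple-product inequality follows from (18). We have $[\![G_\star]\!],[\![G_-]\!]\le1$ because both families have the form $PK$ with $\|K\|\le1$. Row $i$ of slice $k$ of $\mathcal E(Y_1Y_2^*)Y_3$ is

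$$\sum_{j,l}w_{(i,k),(j,l)}\;Y_{1,l}(i)\,Y_{2,l}(j)^*\,Y_{3,k}(j).$$

By (7) and (17), its norm is at most $n\theta u^3[\![Y_1]\!][\![Y_2]\!][\![Y_3]\!]$. The upper bound in (17) then gives the constant $5nu\cdot n\theta u^3=\tau$.

Finally, $I-|\hat X|$ multiplies $K$ by the contraction $I-\operatorname{diag}(\Sigma,\Sigma)$ and leaves $Y'$ unchanged. By (6) and (18), $T$ has norm at most $\gamma+(1-\gamma-\gamma/\kappa)$. Summing over degrees extends these bounds to series. ∎

The third lemma passes from coefficient norms to probability. A random real-linear operator $S$ on $\mathbb V$ has *degree $q$* if it raises the degree of every family by $q$. Let $[\![S]\!]$ be the least constant such that $[\![SY]\!]\le[\![S]\!][\![Y]\!]$ in every degree. Let $\|S\|$ be its operator norm on $(\mathbb V,\|\cdot\|_F)$.

**Lemma 3.** *Let $S_0,S_1,\dots$ be self-adjoint of degree $q$, where $1\le q\le3L$, with finite variation $\Lambda=[\![S_0]\!]+\sum_t[\![S_{t+1}-S_t]\!]$. Then $\sup_t\|S_t\|\le16^{-q}\Lambda$ with probability at least $1-8^{-L}$.*

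*Proof.* Put $p=2\lceil L/q\rceil$, so that $2L\le pq\le8L$ and $2pq\epsilon/\theta\le1/64$. Let $S$ be self-adjoint of degree $q$, and let $e$ run over the standard real basis of $\mathbb V$.

By (17), $[\![e]\!]\le5nu$, and every row of $S^pe$ has $[\cdot]$-norm at most $5\nu[\![S]\!]^p$. The number $\langle e,S^pe\rangle$ is the real or imaginary part of an entry of such a row. Proposition 1 gives

$$\mathbb E\|S\|^p\le\sum_e\mathbb E\langle e,S^pe\rangle\le20N^4\,64^{-pq}[\![S]\!]^p.$$

Now $\sup_t\|S_t\|\le\|S_0\|+\sum_t\|S_{t+1}-S_t\|$. Minkowski's inequality therefore yields $\mathbb E\sup_t\|S_t\|^p\le20N^4\,64^{-pq}\Lambda^p$. By Markov's inequality, the failure probability is at most $20N^4\,4^{-pq}\le2^L4^{-2L}=8^{-L}$. ∎

## B Proof for Spectral Initialization

It remains to find the unitary $O_0$ used in Appendix A.4. By (12) and (13), $\Phi_0$ is a contraction of $\mathbb B_0$ into itself. Let $D$ be its fixed point, and put

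$$G=G_\star+D,\qquad\hat X^0=\hat X+\mathcal E(M_\star),\qquad S=GG^*-\hat X^0.$$

We show, slice by slice, that $G$ is a rotation of $G^0$.

Since $\|D\|\le2a$, we have $G^*G\succeq I/(2\kappa)$. By (10), $\|S\|\le\|M_-\|+O(a+\tau)<2$, so $I-\gamma S\succ0$. The fixed-point equation $(I-\gamma S)Ge^{\gamma\Omega}=G$ gives

$$G^*(I-\gamma S)G\cdot e^{\gamma\Omega}=G^*G.$$

Uniqueness of the polar decomposition forces $e^{\gamma\Omega}=I$. Hence $SG=0$, that is, $\hat X^0G=G(G^*G)$.

Rotate $G$ so that $G^*G$ is diagonal. Its columns are then orthogonal eigenvectors of $\hat X^0$. Their squared lengths equal their eigenvalues, which are at least $1/(2\kappa)$. On the other hand, Weyl's inequality and (10) give

$$\lambda_{r+1}(\hat X^0)\le\lambda_{r+1}(\hat X)+\|\mathcal E(M_\star)\|\le O(\tau)<1/(2\kappa).$$

So $GG^*$ is the uniquely determined top-$r$ part of $\hat X^0$. Because $\hat X^0$ is the Hermitian dilation of $\mathcal Z^c(\mathcal Y)/m$, that part equals $G^0G^{0*}$. Therefore $G=G^0O_0$ for a unitary $O_0$, and $G^0O_0-G_\star\in\mathbb B_0$. ∎
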